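# Randomized Online Scheduling of Non-uniform Tasks: Trading Coins for Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks of different costs arrive over time at processors that crash and restart, and a crash destroys the work in progress. How much faster must the processors run for an online algorithm to keep its pending cost within an additive constant of the offline optimum? For general costs, the best known answer is speedup 4, achieved deterministically on one processor. We study randomized algorithms against an oblivious adversary. We prove that every speedup above 3 suffices, for any number of processors and arbitrary real costs in a known range, provided that processors keep their local state across crashes. No deterministic algorithm achieves this. For every speedup below $(1+e)^{1+1/e}/e\approx2.217$, some set of costs admits no competitive randomized algorithm. If costs are announced with any fixed positive relative error, the lower bound for 1-competitiveness rises to $\varphi+1\approx2.618$. Finally, for every finite set of exactly known costs, we characterize the speedup threshold for keeping the expected backlog sublinear in time whenever an offline schedule keeps it bounded. This threshold is the same whether or not crashes erase memory.

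## 1 Introduction

**Motivation.** Fernández Anta, Georgiou, Kowalski and Zavou [8] asked how much energy, in the form of processor speedup, compensates for not knowing when processors will fail. They found the deterministic threshold for two task costs. With many costs the problem is harder. After a restart, a processor must choose which scales of cost to attempt, and the adversary can end its life at a scale that it skipped. Böhm, Jeż, Sgall and Veselý [5] showed that speedup 4 suffices on one processor.

The lower bounds in this area use an adversary that watches the scheduler and times each crash accordingly. Power cuts and reclaimed machines may be hard to predict, but they do not usually depend on a scheduler's private coins. Böhm et al. point out that randomization against such an *oblivious* adversary had not been studied. We show that it lowers the required speedup, and we bound how far.

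**Contributions.** The efficiency measure is the *pending cost*, the total cost of the tasks injected but not yet performed. Let $s$ be the speedup, and suppose that costs are known within a factor $1+\delta$, where $\delta=0$ is the usual model. Table 1 summarizes the results.

**Table 1.** Results for randomized algorithms against an oblivious adversary. The last two rows concern inputs on which some offline schedule has bounded pending cost.

| Condition | Task costs | Memory after a crash | Expected pending cost | Algorithm |
|---|---|---|---|---|
| $s>3(1+\delta)$ | any, in a known range | kept | 1-competitive | MaxDeficit |
| $s<\varphi+1$, $\delta>0$ | some finite set | kept or lost | not 1-competitive | any |
| $s<(1+e)^{1+1/e}/e$ | some finite set | kept or lost | not competitive | any |
| $s>\sigma(L)$, $\delta=0$ | any finite set $L$ | lost | $O(\sqrt t)$ | MaxQueue |
| $s<\sigma(L)$ | any finite set $L$ | kept or lost | $\Omega(t)$ in the worst case | any |

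*Necessary conditions for competitiveness:* In Section 3 we associate a number $\sigma(L)$ with each finite set $L$ of costs. It is defined by a one-shot knapsack game, and below it no randomized algorithm is competitive. We show that $\sup_L\sigma(L)>2.217$, and we prove the bound $\varphi+1$ for inexact costs. Here $\varphi$ is the golden ratio.

*A prophet inequality for one life period:* Section 4 contains the main new tool. For any weights on the costs, there is a random sequence of tasks such that, for every $T$ up to a given horizon, its expected completed weight within capacity $3T$ is at least the best weight that fits in capacity $T$.

*Algorithm MaxDeficit:* Section 5 proves the main result. For $s>3(1+\delta)$, the pending cost exceeds the optimum by at most a constant in expectation, and the excess has an exponential tail. The constant does not depend on time or on the number of distinct costs. By comparison, no deterministic algorithm is competitive for all cost sets even at $s=7/2$ (Proposition 1).

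*Algorithm MaxQueue:* Section 6 shows that $\sigma(L)$ is the exact threshold for sublinear backlog, even for processors that lose their memory at every crash, as in [8].

We do not determine the randomized threshold for 1-competitiveness exactly. Our results place it in $[2.217,3]$ for exact costs, and in $[\varphi+1,3]$ in the limit $\delta\to0^+$.

**Related Work.** The model and the rule that we use to avoid duplicated work come from [8]. That paper also claims a deterministic algorithm with speedup $7/2$, but its proof was shown to be incorrect in [5]. On one processor, the problem is known as packet scheduling under adversarial jamming, where the scheduler keeps its memory. There, speedup 2 suffices for divisible sizes [10]. For finitely many arbitrary sizes, [5] proves that 4 suffices and that deterministic algorithms need $\varphi+1$. Our Theorem 3 has the same constant, but concerns randomized algorithms and inexact costs, and uses a different construction. Completed load on several processors is studied in [12].

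The one-shot game is related to online bidding [6], cycle stealing [3] and packing a knapsack of unknown capacity [7]. Keeping track of the distribution of used capacity is a technique from stochastic knapsack problems [9]. Our reduction to the game uses Blackwell's approachability principle [4], multiplicative weights [2], and a backward decomposition of time modelled on the critical times of [5]. The nested bounds in Lemma 4 are in the spirit of [1]. MaxQueue is a version of the max-weight policy [11].

## 2 Model and Definitions

**Computing Setting.** There are $n$ processors, with ids $1,\dots,n$, and a repository of pending tasks. A processor can read the pending set, which may be empty, and can report a completed task, which removes it. Both operations are instantaneous. At equal times, reports precede injections, which precede reads. Processors do not communicate in any other way.

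**Tasks.** Each task has an id, an arrival time and a cost $c\in[c_{\min},c_{\max}]$, where the bounds are known and $c_{\min}>0$. An online processor needs $c/s$ uninterrupted time for the task, where $s\ge1$. An offline processor needs time $c$. A task that ends at the moment of a crash is completed.

With *inaccuracy* $\delta$, the algorithm sees only an announced cost $\hat c\in[c,(1+\delta)c]$, and can learn more only by running the task. Unless stated otherwise, $\delta=0$. Our lower bounds allow algorithms to idle and to abandon tasks. Our algorithms may idle, but never abandon a task.

**Adversary.** A *pattern* $\mathcal A$ lists the injections, crashes and restarts, finitely many in every bounded interval. It is fixed before the algorithm tosses its coins. A *life period* runs from a start or restart of a processor to its next crash. A pattern is *$B$-bounded* if some offline schedule has pending cost at most $B$ at all times.

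**Memory.** A processor with *stable storage* keeps its local variables across a crash, including the value of a timer at the moment of the crash. An *amnesic* processor keeps only its id and the system parameters. All our lower bounds hold with stable storage.

**Efficiency Measures.** Let $\mathcal C_t(\mathrm{ALG},\mathcal A)$ be the pending cost at time $t$, and let $\mathcal C_t(\mathrm{OPT},\mathcal A)$ be its minimum over offline schedules. An algorithm is *$x$-competitive* if
$$\mathbb E\,\mathcal C_t(\mathrm{ALG},\mathcal A)\le x\,\mathcal C_t(\mathrm{OPT},\mathcal A)+\Delta$$
for all $t$ and $\mathcal A$, with $\Delta$ independent of both. It is *competitive* if this holds for some $x$. We omit $\mathcal A$ when it is clear.

**Plans.** A *plan* over a finite set $L$ of positive numbers is a finite sequence of elements of $L$, called items. For weights $w:L\to[0,\infty)$, let $w(P,v)$ be the weight of the longest prefix of plan $P$ with sum at most $v$. Let $K_w(T)$ be the largest weight of a multiset over $L$ with sum at most $T$.

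## 3 Conditions on Non-Competitiveness

Call a speedup $s$ *adequate* for $L$ if
$$\max_P\ \mathbb E\,w(P,sT)\ \ge\ \mathbb E\,K_w(T)\tag{1}$$
for all weights $w$ and all positive random variables $T$ with finitely many values. Adequacy is monotone in $s$. Let $\sigma(L)$ be the infimum of the adequate speedups $s\ge1$.

The constructions in this section use one processor and keep any others crashed.

**Theorem 1.** *If $s<\sigma(L)$, there are $B,\gamma>0$ with the following property. For every randomized algorithm and all large $t$, some $B$-bounded pattern with costs in $L$ has $\mathbb E\,\mathcal C_t(\mathrm{ALG})\ge\gamma t$. In particular, no randomized algorithm is competitive.*

*Proof.* Take $w$ and $T$ violating (1) by a margin $\gamma'>0$, and let $H$ be the largest value of $T$. Inject $\lceil H/\min L\rceil$ tasks of each cost. Then run $M=\lfloor t/H\rfloor$ consecutive life periods, whose lengths are independent copies of $T$. In each period, the offline schedule performs a multiset of weight $K_w(T)$, and a copy of that multiset is injected when the period ends. Its pending cost is therefore bounded.

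Fix the past and the algorithm's coins at the start of a period. The tasks that the algorithm would complete if the period lasted $H$ form a plan $P$ that is independent of $T$. The weight it actually completes is at most $w(P,sT)$. So its expected pending weight at time $t$ is at least $\gamma'M$, and the same holds for some fixed sequence of lengths. Pending cost is at least a fixed positive multiple of pending weight. ∎

**Theorem 2.** *We have $\sup_L\sigma(L)\ge s_*$, where $s_*=(1+e)^{1+1/e}/e>2.217$.*

*Proof.* Put $\alpha=e/\ln(1+e)$. We first show that
$$\big(s_*(1-1/z)\big)^\alpha\le\alpha\ln z\qquad\text{for all }z>1.\tag{2}$$
The derivative of $\ln z/(1-1/z)^\alpha$ has the sign of $(z-1)/\ln z-\alpha$. The latter is increasing and vanishes at $z=1+e$. So the ratio is smallest at this point, where both sides of (2) equal $e$.

Let $s<s_*$ and $1<q<s_*/s$. Take $L=\{1,q,\dots,q^m\}$, $H=q^m$ and $w(x)=x^\alpha$. Let $T_0\in[1,H]$ satisfy $\Pr[T_0\ge u]=u^{-\alpha}$ for $1\le u\le H$, and let $T$ be $T_0$ rounded down to $L$. Then
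$$\mathbb E\,K_w(T)\ge q^{-\alpha}\,\mathbb E\,T_0^\alpha\ge q^{-\alpha}\alpha\ln H .$$

Consider a plan with partial sums $0=v_0<v_1<\cdots$. Its $i$th item contributes at most $(s(v_i-v_{i-1})/v_i)^\alpha$ to $\mathbb E\,w(P,sT)$, and contributes nothing if $v_i>sH$. Apply (2) with $z=v_i/v_{i-1}$ for $i\ge2$. The logarithms telescope, giving
$$\mathbb E\,w(P,sT)\le s^\alpha+(s/s_*)^\alpha\alpha\ln(sH).$$
Hence (1) fails for large $m$. ∎

An arbitrarily small inaccuracy gives a stronger bound for 1-competitiveness. To make up for hidden differences in cost, the algorithm must complete slightly more than one task per scale. Below $\varphi+1$ there is no room for this.

**Theorem 3.** *For every $\delta>0$ and $s<\varphi+1$, there is a finite set of costs for which no randomized algorithm is 1-competitive with inaccuracy $\delta$.*

*Proof.* Choose $q$ with $\max\{s,2\}<q<\varphi+1$. Choose $\varepsilon\in(0,\delta]$ with $s(1+\varepsilon)<q$, and an integer $k\ge2/\varepsilon$. Let $J\in\{1,\dots,k\}$ be random, with positive probabilities $p_j$ that decrease so quickly that
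$$\Pr[J>j]\,q^{k+1}\le\varepsilon p_jq^j/4\qquad\text{for all }j.$$

At time 0, inject $N$ tasks of each class $j=1,\dots,k$, all with announced cost $(1+\varepsilon)q^j$. In each class, a uniformly random set of $M$ tasks is *long*, with cost $(1+\varepsilon)q^j$. The others cost $q^j$. The first stage consists of $M$ life periods, of independent lengths distributed as $(1+\varepsilon)q^J$. In each one, the offline schedule performs a long task of class $J$.

Consider first the *blind run*, which has the same coins and periods but no long tasks. In each period the algorithm has a plan independent of $J$, as in Theorem 1. Let $m_j$ count the class-$j$ items in its longest prefix of sum at most $s(1+\varepsilon)q^j$. Then
$$\sum_{i\le j}m_iq^i<q^{j+1}.\tag{3}$$
In particular $m_j\le2$. Suppose that $m_i=m_j=2$ for some $i<j$, with only ones in between. Since $q\ge2$, the left side of (3) is at least $q^j(2+1/(q-1))$. This exceeds $q^{j+1}$, because $q^2-3q+1<0$. So any two twos are separated by a zero, and $\sum_jm_j\le k+1$.

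Consequently, for some $j$, the average of $\mathbb E\,m_j$ over the $M$ periods is at most $1+\varepsilon/2$. No task of class at least $j$ is completed when $J<j$, and every period allows less than $q^{k+1}$ work. So the blind run completes expected cost at most $Mp_jq^j(1+3\varepsilon/4)$ in classes at least $j$. The offline schedule completes expected cost at least $Mp_jq^j(1+\varepsilon)$ in these classes.

The real run agrees with the blind run unless a task completed in the blind run is long. This has probability at most $M^2q^{k+1}/N$. For $N$ large enough, it changes the expected completed cost by at most 1.

Now add $(j-1)N$ periods of length $(1+\varepsilon)q^{j-1}$. The offline schedule finishes all classes below $j$, while the algorithm cannot complete any task of class at least $j$. The expected final difference in pending cost is at least $\varepsilon M\min_i(p_iq^i)/4-1$. Some fixed pattern attains this value, and $M$ is arbitrary. ∎

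For comparison, we record a consequence of the standard lower bound argument for online bidding [6]. Its proof is in Appendix A.

**Proposition 1.** *There is a finite set of costs for which no deterministic algorithm with $s\le7/2$ is competitive.*

## 4 Plans for One Life Period

**Theorem 4.** *Let $S$ be a finite set of positive numbers, and let $\lambda_x>0$ for $x\in S$. Put*
$$g(t)=\sum_{x\in S,\ x\le t}\lambda_x,\qquad W(t)=t\,g(t).$$
*For every $b>0$, there is a random plan $P$ over $S$, of sum at most $3b$, such that*
$$\mathbb E\,W(P,3t)\ge W(t)\qquad\text{for all }0\le t\le b.$$

The proof builds the plan from smaller scales to larger ones. The plan for horizon $b$ is padded with idle time so that it ends at a uniformly random point of $[b,3b]$. Outcomes that end early can then start a much larger item early.

We need two lemmas, whose proofs are in Appendix B. For $t>0$, let $X_t$ be uniform on $[t,3t]$, and define
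$$A_t(v)=\sum_{i\ge1}\Pr[X_t\le v-i].$$
This is the expected number of unit items that fit between $X_t$ and $v$. The first lemma says how many unit items can be placed while passing from one distribution of endpoints to another.

**Lemma 1.** *Let $0<a<b$. Starting from $X_a$, one can randomly place non-overlapping unit intervals to its right, followed by a stopping point distributed as $X_b$, so that for every $v$ the expected number of intervals ending by $v$ is*
$$\min_{v'\ge v}\big(A_a(v')-A_b(v')\big).$$

Define the increasing function
$$h(t)=t+\frac12-\frac1{2t}\quad(\tfrac12\le t\le1),\qquad h(t)=t\quad(t\ge1).$$

**Lemma 2.** *If $\frac12\le a<1\le b$ and $v\ge3a$, then*
$$A_a(v)-A_b(v)\ge h(\min\{v/3,b\})-h(a).$$

*Proof of Theorem 4.* A *timetable* places items on non-overlapping intervals of $[0,\infty)$, with item $x$ occupying length $x$. It also specifies a stopping point at or after the end of the last item. We construct a random timetable with two properties:

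1. Its stopping point is distributed as $X_b$.
2. For every $t\le b$, the items ending by $3t$ have expected weight at least $W(t)$.

Removing the gaps then gives the required plan.

We use induction on $|S\cap(0,b]|$. If this set is empty, the empty timetable with stopping point $X_b$ works. Otherwise, rescale lengths and weights so that its largest element is 1 and $g(1)=1$. Then $b\ge1$, and $W(t)=t=h(t)$ on $[1,b]$.

The function $W-h$ is upper semicontinuous, so it attains a maximum on $[\frac12,1]$. It is nonnegative at $\frac12$ and zero at 1. We may therefore choose a maximizer $a\in[\frac12,1)$, and it satisfies
$$W(t)\le W(a)+h(t)-h(a)\qquad\text{for all }a\le t\le b.\tag{4}$$

Since $a<1$, the induction hypothesis gives a timetable for $a$. Extend it from its stopping point by Lemma 1, using items of size 1 and weight 1. Property 1 holds by construction. Property 2 is inherited for $t\le a$.

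For $a\le t\le b$, the old items contribute expected weight at least $W(a)$. By Lemmas 1 and 2 and the monotonicity of $h$, the new items ending by $3t$ contribute at least $h(t)-h(a)$. Inequality (4) completes the induction. ∎

**Corollary 1.** *Every finite set $L$ has $\sigma(L)\le3$.*

*Proof.* Given $w$, let $g(t)$ be the maximum of $w(x)/x$ over $x\in L$ with $x\le t$, or 0 if there is no such $x$. Let $S$ be the set of points where $g$ jumps. Then $w=W$ on $S$, and $K_w(t)\le W(t)$ for all $t$. Apply Theorem 4 with $b=\max T$ and average over $T$. Some plan is at least as good as the average. ∎

## 5 Algorithm MaxDeficit

Theorem 4 handles one choice of weights. The algorithm must keep up with an offline schedule that it never sees, while the set of available costs changes. It therefore maintains one weight for each cost threshold. The weight grows when the expected service above that threshold falls short of a bound on what any offline schedule could have done.

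**Parameters.** Let $s>3(1+\delta)$. Choose $\varepsilon\in(0,1]$ such that
$$s\ge3\kappa(1+\varepsilon)^4,\qquad\text{where }\kappa=(1+\delta)(1+\varepsilon).$$
Let $x_j=c_{\min}(1+\varepsilon)^j$ for $1\le j\le k$, where $k\ge1$ is least with $x_k\ge(1+\delta)c_{\max}$. The *class* of a task is the least $j$ with $\hat c\le x_j$. A task of class $j$ has true cost in $[x_j/\kappa,x_j]$. Put
$$R=\frac{c_{\max}}{\varepsilon},\quad C=sR,\quad\eta=\frac{\varepsilon}{6kC},\quad\mu=n\Big\lceil\frac{c_{\max}}{c_{\min}}\Big\rceil+1,\quad\Theta=n\mu+n\Big\lceil\frac{sR}{c_{\min}}\Big\rceil .$$

A class is *heavy* if at least $\Theta$ of its tasks are pending. Each life period is divided, from its beginning, into *rounds* of length $R$, of which the last may be shorter.

For a round of length $T$, define the *demand*
$$d_j=\begin{cases}(1+\varepsilon)^3T&\text{if }x_j\le\kappa(1+\varepsilon)T,\\0&\text{otherwise.}\end{cases}$$
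For a plan over $\{x_1,\dots,x_k\}$, consider its longest prefix of sum at most $sT$. The *credit* $y_j$ is $1/\kappa$ times the sum of the items of size at least $x_j$ in that prefix. Let $\bar y_j$ be the mean of $y_j$ over the distribution from which the plan was drawn. Demands and credits lie in $[0,C]$, and a nonzero demand is at least $x_1/\kappa$.

**Algorithm MaxDeficit (for processor $p$).** Initially $\lambda_1=\dots=\lambda_k=1$. In each round:

1. Read the repository, and let $S$ be the set of heavy classes.
2. Draw a plan from Theorem 4, with sizes $x_j$ and coefficients $\lambda_j$ for $j\in S$, and with $b=sR/3$.
3. For each item $x_j$ in turn, read the repository and sort class $j$ by arrival time and id. Perform and report the task of rank $p\mu$. After the last item, idle until the round ends.
4. When the round ends, or at the next restart if it ended in a crash, set
$$\lambda_j\leftarrow\max\{1,\ \lambda_j(1+\eta(d_j-\bar y_j))\}\qquad\text{for each }j\in S.$$

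**Theorem 5.** *Let $\delta\ge0$ and $s>3(1+\delta)$. On $n$ processors with stable storage, MaxDeficit is 1-competitive against an oblivious adversary, for arbitrary costs in $[c_{\min},c_{\max}]$ with inaccuracy $\delta$. Moreover, for every pattern, every $t$ and every $z\ge0$,*
$$\Pr\big[\mathcal C_t(\mathrm{ALG})>\mathcal C_t(\mathrm{OPT})+\Delta+z\big]\le e^{-\eta z},$$
*where $\Delta=O(n^2)$, with a constant that depends only on $s,\delta,c_{\min},c_{\max}$.*

In every round, $\sum_{j\in S}\lambda_jy_j=W(P,sT)/\kappa$. Theorem 4, applied at $sT/3\ge\kappa(1+\varepsilon)^4T$, therefore gives
$$\sum_{j\in S}\lambda_j\bar y_j\ge(1+\varepsilon)\sum_{j\in S}\lambda_jd_j.\tag{5}$$
The next two lemmas are proved in Appendix C. The first is the rank argument of [8]. The second follows from (5).

**Lemma 3.** *The task selected in Step 3 always exists, and no task is completed twice. Hence, in each round, the processor removes pending cost at least $y_j$ from the classes at least $j$.*

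**Lemma 4.** *Put $\Lambda=4kC\kappa/(\varepsilon x_1)$ and $Z=k\ln\Lambda/\eta$. The weights never exceed $\Lambda^k$. For any consecutive rounds of one processor in all of which $j\in S$,*
$$(1-\eta C)\sum\bar y_j\ \ge\ \frac1{1+\varepsilon}\sum d_j-Z.$$

*Proof of Theorem 5.* Fix the pattern, the time $t$, and an offline schedule OPT that is optimal at $t$. Cut all rounds at $t$, as if every processor crashed then. Number the rounds of all processors $1,\dots,r_0$ by starting time, breaking ties by id. The rounds and their lengths do not depend on the coins. The set $S$ and the weights of round $r$ are determined by the plans of earlier rounds. Thus $\bar y_j(r)$ is the conditional expectation of $y_j(r)$ given those plans.

Assign each task that OPT completes by time $t$ to the round in which its successful execution starts. Let $o_j(r)$ be the cost assigned to round $r$ in classes at least $j$. A round of length $T<R$ is assigned cost at most $T$. A full round is assigned at most $R+c_{\max}=(1+\varepsilon)R$. By the definition of demand,
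$$d_j(r)\ge(1+\varepsilon)^2o_j(r).\tag{6}$$

*Step 1: decomposing the execution.* For $j=1,\dots,k$, let $r_j$ be the last round $r\le r_{j-1}$ in which $j\notin S$, or 0 if there is none. Then $j\in S$ in every round of $J_j=(r_j,r_{j-1}]$.

Suppose that $r_j>0$, and let $\tau$ be the start of that round. By time $\tau$, the algorithm has completed all but fewer than $\Theta$ of the class-$j$ tasks injected so far. Every task that OPT starts by $\tau$ has been injected by $\tau$. The other tasks assigned to rounds up to $r_j$ belong to at most $n$ rounds. So the class-$j$ cost assigned to rounds up to $r_j$ exceeds the class-$j$ cost completed by the algorithm by time $\tau$ by at most $\Theta c_{\max}+n(R+c_{\max})$.

It remains to count class $j$ in the rounds after $r_j$, whose completions all occur after $\tau$. A round in $J_i$ comes after $r_j$ exactly when $j\ge i$. Summing over classes and using Lemma 3, we obtain
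$$D:=\mathcal C_t(\mathrm{ALG})-\mathcal C_t(\mathrm{OPT})\le\Delta_0+\sum_{j=1}^k\sum_{r\in J_j}\big(o_j(r)-y_j(r)\big),\tag{7}$$
where $\Delta_0=k(\Theta c_{\max}+n(R+c_{\max}))$.

*Step 2: encoding the intervals.* The intervals $J_j$ depend on the coins, and a union bound over their endpoints would depend on $t$. We encode them more economically.

Let $m_j$ be the number of rounds $r\in J_j$ with $o_j(r)>0$. Let $I_j$ be the smallest interval containing these rounds, which is empty if $m_j=0$. Replacing $J_j$ by $I_j$ does not decrease the right side of (7).

We claim that $m=(m_1,\dots,m_k)$ determines all the intervals $I_j$. Let $u$ be the first round of $I_1\cup\dots\cup I_{j-1}$, or $r_0+1$ if this union is empty. A round $r$ with $r_{j-1}<r<u$ has $o_i(r)=0$ for some $i<j$, and hence $o_j(r)=0$. So the rounds counted by $m_j$ are the last $m_j$ rounds before $u$ with $o_j>0$. The numbers $o_j(r)$ do not depend on the coins, and the claim follows by induction on $j$.

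*Step 3: concentration.* For each vector $m$ that can occur, we now have fixed disjoint intervals $I_j(m)$. Define
$$Y_m=\sum_j\sum_{r\in I_j(m)}\big((1-\eta C)\bar y_j(r)-y_j(r)\big).$$
For $0\le y\le C$, we have $e^{-\eta y}\le1-\eta(1-\eta C)y$. Conditioning round by round gives $\mathbb E\,e^{\eta Y_m}\le1$.

Now let $m$ be the vector that actually occurs. Apply Lemma 4 to each processor and each $I_j$, and use (6). With all sums over $j$ and $r\in I_j$, this gives
$$(1-\eta C)\sum\bar y_j(r)\ge(1+\varepsilon)\sum o_j(r)-nkZ.$$
Also $\sum o_j(r)\ge c_{\min}|m|$, where $|m|=\sum_jm_j$. Therefore
$$D\le\Delta_0+nkZ+Y_m-\varepsilon c_{\min}|m|.$$
Exponentiating and summing over all possible $m$, we obtain
$$\mathbb E\,e^{\eta(D-\Delta_0-nkZ)}\le\sum_{m\in\mathbb Z_{\ge0}^k}e^{-\eta\varepsilon c_{\min}|m|}=\big(1-e^{-\eta\varepsilon c_{\min}}\big)^{-k}.$$
Thus $\mathbb E\,e^{\eta(D-\Delta)}\le1$ for
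$$\Delta=\Delta_0+nkZ-\frac k\eta\ln\big(1-e^{-\eta\varepsilon c_{\min}}\big).$$
Jensen's inequality gives $\mathbb E\,D\le\Delta$, and Markov's inequality gives the tail bound. ∎

## 6 Algorithm MaxQueue

We now match Theorem 1 with amnesic processors. Let $L$ be finite and let $s>\sigma(L)$. Choose an adequate $s'<s$, and choose $R\ge c_{\max}$ with $s'(R+c_{\max})\le sR$.

For any weights $w$, there is a random plan of sum at most $sR$ such that
$$\mathbb E\,w(P,s'T)\ge K_w(T)\qquad\text{for all }T\le R+c_{\max}.\tag{8}$$
Indeed, it suffices to consider the finitely many such $T$ that are sums of costs, and the finitely many plans of sum at most $sR$. Then (8) follows from (1) by the minimax theorem. Items of weight zero can be deleted from the plan.

Treat each cost as a class. Define rounds, $\mu$ and $\Theta$ as in Section 5, using this value of $R$.

**Algorithm MaxQueue (for processor $p$).** In each round:

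1. For each $x\in L$, let $w(x)$ be the number of pending tasks of cost $x$ if that class is heavy, and 0 otherwise.
2. Draw a plan satisfying (8) with no items of weight zero.
3. Execute it as in Step 3 of MaxDeficit.

**Theorem 6.** *If $s>\sigma(L)$, then on every $B$-bounded pattern with exactly known costs in $L$, MaxQueue on $n$ amnesic processors satisfies*
$$\mathbb E\,\mathcal C_t(\mathrm{ALG})\le B+O\big(\sqrt{(B+1)t}\big).$$
*The constant depends only on $L$, $s$ and $n$.*

*Proof.* Lemma 3 again excludes duplicated work. Fix an offline schedule with pending cost at most $B$ at all times. Cut and number the rounds, and assign its tasks to rounds, as in Theorem 5. Let the vectors $a_r$ and $o_r$ count, by cost, the algorithm's completions in round $r$ and the offline tasks assigned to it. Let $w_r$ be the weights of the round. By (8), $\mathbb E\,[w_r\cdot(o_r-a_r)]\le0$.

Put $D_r=\sum_{r'<r}(o_{r'}-a_{r'})$. At the start of round $r$, the algorithm's pending vector is the offline pending vector plus $D_r$, up to an $O(1)$ error from rounds and tasks still in progress. Hence $\|D_r-w_r\|=O(B+1)$. Since $\|o_r-a_r\|=O(1)$,
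$$\mathbb E\|D_{r+1}\|^2-\mathbb E\|D_r\|^2=2\,\mathbb E\,[D_r\cdot(o_r-a_r)]+O(1)\le O(B+1).$$
Rounds shorter than $c_{\min}/s$ have $a_r=o_r=0$, and there are at most $nst/c_{\min}$ other rounds. So the final vector has expected norm $O(\sqrt{(B+1)t})$. This vector is the difference of the two pending vectors at time $t$. ∎

## 7 Conclusions

Against oblivious failures, private coins and local stable storage let any number of processors match the offline pending cost, up to an additive constant in expectation, at every speedup above 3. For a finite set of costs, the threshold for sublinear backlog is exactly the value $\sigma(L)$ of a one-shot game, and $2.217<\sup_L\sigma(L)\le3$.

Section 5 uses Theorem 4 as a black box, so any improvement of its constant carries over. By Theorem 3, that constant cannot fall below $\varphi+1$, and we conjecture that $\varphi+1$ is its true value. It also remains open whether amnesic processors can be 1-competitive at speedups close to 3.

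## References

1. M. Andrews, K. Jung, A. Stolyar. Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads. STOC 2007.
2. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 2012.
3. S. Bhatt, F. Chung, F. T. Leighton, A. Rosenberg. On optimal strategies for cycle-stealing in networks of workstations. *IEEE Transactions on Computers* 46, 1997.
4. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.
5. M. Böhm, Ł. Jeż, J. Sgall, P. Veselý. On packet scheduling with adversarial jamming and speedup. arXiv:1705.07018.
6. M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.
7. Y. Disser, M. Klimm, N. Megow, S. Stiller. Packing a knapsack of unknown capacity. arXiv:1307.2806.
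8. A. Fernández Anta, C. Georgiou, D. R. Kowalski, E. Zavou. Online parallel scheduling of non-uniform tasks: trading failures for energy. arXiv:1306.1861.
9. J. Jiang, W. Ma, J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. arXiv:2107.02058.
10. T. Jurdziński, D. R. Kowalski, K. Loryś. Online packet scheduling under adversarial jamming. arXiv:1310.4935.
11. L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37, 1992.
12. E. Zavou, A. Fernández Anta. Online distributed scheduling on a fault-prone parallel system. arXiv:1603.05939.

# APPENDIX

## A Omitted proofs from Section 3

*Proof of Proposition 1.* Let $L=\{1,\dots,K\}$ and $s_0=7/2$. We claim that, for large $K$, every plan has a value $i\in L$ such that no item of size at least $i$ ends by position $s_0i$.

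Suppose that a plan has no such value. Let $x_1<x_2<\cdots$ be its successive record items, ending at positions $v_1<v_2<\cdots$, and put $v_0=0$. The last record is $K$. We have $v_1\le s_0$, $v_m\ge m$, and
$$v_{m+1}\le s_0(x_m+1)\le s_0(v_m-v_{m-1}+1).$$
So the ratios $z_m=v_m/v_{m-1}$, for $m\ge2$, lie in $(1,2s_0]$ and satisfy
$$z_{m+1}\le s_0-\frac{s_0}{z_m}+\frac{s_0}m\le z_m-(2\sqrt{s_0}-s_0)+\frac{s_0}m.$$
Since $2\sqrt{s_0}>s_0$, the number of records is bounded by an absolute constant. This also bounds $K$, which proves the claim.

Inject one task of each cost. In each life period, take such a value $i$ for the algorithm's plan, and crash the processor after time $i$. The offline schedule performs its task of cost $i$, and another is injected. The algorithm's vector of pending counts, read from the largest cost down, increases lexicographically in every period. It never repeats, so it is unbounded, while the offline pending cost stays bounded. ∎

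## B Omitted proofs from Section 4

*Proof of Lemma 1.* Put $\psi(u)=\Pr[X_a\le u]-\Pr[X_b\le u]$. This function is continuous and nonnegative, and vanishes outside $[a,3b]$. It is nondecreasing up to $3a$ and nonincreasing afterwards. Let
$$F(v)=A_a(v)-A_b(v)=\sum_{i\ge1}\psi(v-i),\qquad N(v)=\min_{v'\ge v}F(v').$$
Since $F(u+1)=F(u)+\psi(u)\ge F(u)$, the minimum is attained in $[v,v+1]$. The function $N$ is continuous and nondecreasing. It is zero for $v\le1$ and constant for $v\ge3b$.

We claim that
$$N(u+1)\le N(u)+\psi(u)\qquad\text{for all }u.\tag{9}$$
Choose $u'\in[u,u+1]$ with $N(u)=F(u')$. If $\psi(u')\le\psi(u)$, then (9) follows from $N(u+1)\le F(u'+1)$. Otherwise $u<3a$, so $\psi$ is nondecreasing on $(-\infty,u]$. Comparing terms gives $F(u)\le F(u')$. Hence $N(u)=F(u)$, and (9) follows from $N(u+1)\le F(u+1)$.

Consider the finite measures $\nu_1$ and $\nu_2$ with distribution functions
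$$\Pr[X_a\le u]+N(u)\qquad\text{and}\qquad\Pr[X_b\le u]+N(u+1).$$
They have the same total mass. By (9), the first distribution function is everywhere at least the second. So their quantile coupling gives a random move that carries $\nu_1$ to $\nu_2$ and never goes left. Label the destination *stop* or *start*, in proportion to the densities of the first and second summands of $\nu_2$ with respect to $\nu_2$.

Begin at $X_a$ and make this move. At a *stop*, finish. At a *start*, place a unit interval and repeat from its right end.

Let $\Pi$ be the sub-probability kernel that takes a point to the right end of the next interval. By construction $\nu_1\Pi=dN$, so
$$\nu_1=\operatorname{law}(X_a)+\nu_1\Pi.$$
Each application of $\Pi$ moves right by at least 1, and $\nu_1\Pi^i\le\nu_1$ stays within a fixed bounded interval. Hence $\nu_1\Pi^i=0$ for large $i$. The process therefore terminates, and $\nu_1=\sum_{i\ge0}\operatorname{law}(X_a)\Pi^i$.

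Thus $\nu_1$ is the expected counting measure of the points from which a move is made. It follows that the stopping point has the law of $X_b$, and that the right ends of the intervals have expected counting measure $dN$. ∎

*Proof of Lemma 2.* Write $\{u\}$ for the fractional part of $u$. The integral of $\{u\}-\frac12$ over a unit interval is zero. Over an interval of length $f<1$, its absolute value is at most $f(1-f)/2$. For $v\ge3t$, we have $A_t(v)=\mathbb E\lfloor v-X_t\rfloor$. Therefore
$$\Big|A_t(v)-\Big(v-2t-\frac12\Big)\Big|\le\frac{f(1-f)}{4t},\qquad\text{where }f=\{2t\}.\tag{10}$$

Taking $t=a$ and $f=2a-1$ gives
$$A_a(v)\ge v-a-2+\frac1{2a}=v-\frac32-h(a).$$
It remains to show that $A_b(v)\le v-\frac32-h(t)$ for $t=\min\{v/3,b\}$. Note that $A_t(v)$ is nonincreasing in $t$.

If $v\ge3$, then $t\ge1$ and $\{2t\}\le2t-2$. The error in (10) is at most $t-1$, so
$$A_b(v)\le A_t(v)\le v-\frac32-t=v-\frac32-h(t).$$

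If $v<3$, then $v=3t$ with $\frac12\le t<1$, and $A_b(v)\le A_1(v)=\max\{0,(3t-2)/2\}$. On the other hand,
$$v-\frac32-h(t)=\frac{(2t-1)^2}{2t}=\frac{3t-2}2+\frac{(1-t)^2}{2t},$$
which is at least both $0$ and $(3t-2)/2$. ∎

## C Omitted proofs from Section 5

*Proof of Lemma 3.* Reports by one processor are at least $c_{\min}/s$ apart. So at most $n\lceil sR/c_{\min}\rceil$ tasks are removed during a round. A class that is heavy at its start therefore keeps at least $n\mu$ tasks throughout.

Suppose that processors $p$ and $p'$ both complete the same task, starting it at times $t_1\le t_2$. The task is still pending at $t_2$, so $p\ne p'$ and $t_2-t_1<c_{\max}/s$. New arrivals do not change its rank. At most $n\lceil c_{\max}/c_{\min}\rceil<\mu$ reports occur in $(t_1,t_2]$. Its rank therefore cannot change from $p\mu$ to $p'\mu$, a contradiction.

Finally, a task selected for item $x_j$ takes time at most $x_j/s$ and has cost at least $x_j/\kappa$. This gives the claim about the credit. ∎

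*Proof of Lemma 4.* Note that $\Lambda\ge4$. Put $\beta_0=0$ and $\beta_i=\beta_{i-1}+\Lambda^{k+1-i}$. We show by induction on the rounds of the processor that
$$\sum_{j\in U}\lambda_j\le\beta_{|U|}\qquad\text{for every }U\subseteq\{1,\dots,k\}.\tag{11}$$
This holds initially. Consider an update from $\lambda$ to $\lambda'$. For this argument, set $d_j=\bar y_j=0$ when $j\notin S$.

Suppose that $\lambda'$ violates (11). Take a minimal violating set $U$, and let $i=|U|$. By minimality, every $j\in U$ has $\lambda'_j>\Lambda^{k+1-i}>1$. Hence $\lambda'_j=\lambda_j(1+\eta(d_j-\bar y_j))\le2\lambda_j$.

Let $I=\sum_{j\in U}\lambda_jd_j$. The total weight of $U$ has increased beyond $\beta_i$, so
$$\sum_{j\in U}\lambda_j\bar y_j<I\qquad\text{and}\qquad\sum_{j\in U}\lambda_j>\beta_i-\eta I.$$
In particular $I>0$. Some demand in $U$ is then nonzero, so $I\ge x_1\Lambda^{k+1-i}/(2\kappa)$.

By (5), $\sum_{j\notin U}\lambda_j\bar y_j>\varepsilon I$. So some $j'\notin U$ has $\lambda_{j'}>\varepsilon I/(kC)$. Before the update, therefore,
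$$\sum_{j\in U\cup\{j'\}}\lambda_j>\beta_i+\Big(\frac{\varepsilon}{kC}-\eta\Big)I\ge\beta_i+\frac{\varepsilon I}{2kC}\ge\beta_i+\Lambda^{k-i}=\beta_{i+1}.$$
This contradicts the induction hypothesis and proves (11). In particular, $1\le\lambda_j\le\Lambda^k$ always.

Now consider consecutive rounds with $j\in S$. The bounds on $\lambda_j$ give
$$\sum\ln\big(1+\eta(d_j-\bar y_j)\big)\le k\ln\Lambda.$$
We have $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, and $(d_j-\bar y_j)^2\le C(d_j+\bar y_j)$. Hence
$$(1-\eta C)\sum d_j-(1+\eta C)\sum\bar y_j\le Z.$$
Multiply by $(1-\eta C)/(1+\eta C)\le1$. The lemma follows because
$$\frac{(1-\eta C)^2}{1+\eta C}\ge1-3\eta C\ge1-\frac\varepsilon2\ge\frac1{1+\varepsilon}.\qquad∎$$
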